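# When Lowering λ Worsens the Fit: Sharp Bounds and a Complexity Threshold for the Residual Rule in MCP Continuation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Continuation methods for MCP regularized least squares lower λ until the residual meets a tolerance. We show that lowering λ can increase the residual, even when the problem is strongly convex. In the strongly convex case we characterize the matrices for which this never happens, and we find the best bound on the increase in terms of a condition number. We also show that in this case the residual cannot increase when λ is divided by at least $(1+\sqrt\theta\|A\|)/2$, where θ is the concavity parameter. For global minimizers without any convexity, the corresponding factor is $\sqrt\theta\|A\|$. Both factors are sharp. The first is also a complexity threshold. On strongly convex instances with $\sqrt\theta\|A\|\le\sigma$, the largest λ meeting the tolerance can be approximated in polynomial time within any fixed factor above $(1+\sigma)/2$, and every fixed factor below it is NP-hard.

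## I. INTRODUCTION

We consider the problem

$$\min\ \varphi_\lambda(x):=\tfrac12R(x)+\sum_{i=1}^n r_\lambda(x_i),\qquad R(x)=\|Ax-b\|^2,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and

$$r_\lambda(t)=\begin{cases}\lambda|t|-t^2/(2\theta),&|t|\le\theta\lambda,\\ \theta\lambda^2/2,&|t|>\theta\lambda\end{cases}$$

is the minimax concave penalty (MCP) [2], with $\lambda>0$ and $\theta>1$. Put

$$H=\theta A^TA-I.$$

The condition $H\succ0$ is the second sufficient condition in [1, Theorem 2]. It makes (1) strongly convex, with a unique stationary point $x(\lambda)$.

The active set method of [1] is run on a decreasing geometric grid of values of λ and is stopped when

$$\|Ax-b\|\le\epsilon.\tag{2}$$

This raises a simple question. *Does a smaller λ give a better fit? If not, how far and for how long can the fit deteriorate, and can the largest λ satisfying (2) still be found?*

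The answer to the first part is no. Take $\theta=2$, columns $(1,0,0)^T$ and $(1,1,1)^T$, and $b=(24,6,6)^T$. Then $H\succ0$, and

$$x(13)=(18,2)^T,\quad R=48;\qquad\qquad x(12)=(24,0)^T,\quad R=72.$$

We call such an increase a *rebound*.

### A. PREVIOUS WORKS

Rule (2) is Morozov's discrepancy principle [4]. For a penalty of the form $\lambda P(x)$, the residual of a global minimizer is nondecreasing in λ, whether or not $P$ is convex; see, e.g., [5]. The parameter can then be located by bisection. The MCP is not of this form, since λ also changes its shape. The rule was combined with MCP continuation in [3]. Paths and convexity conditions for the MCP were studied by Zhang [2] and by Breheny and Huang [6]. We know of no earlier analysis of rebounds.

For the lasso, diagonal dominance of $(A^TA)^{-1}$ is known to make the active set grow monotonically [8], in line with the positive cone condition of [7]. Lasso paths can have exponentially many pieces [9], but their residual is always monotone.

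Global minimization with concave penalties is NP-hard [10]. That hardness comes from nonconvexity, whereas every subproblem in our hard instances can be solved in polynomial time. Our reduction borrows two ideas. Pardalos and Vavasis [11] hid a combinatorial search in one real parameter of a convex quadratic program. Fearnley et al. [12] simulated circuits by quadratic terms with geometrically decreasing weights. The constant in Theorem 2 is that of the Kantorovich inequality [13].

### B. OUR WORK

Our results concern exact stationary points or minimizers, and the columns of $A$ are not assumed to be normalized.

1. If $H\succ0$, rebounds are absent for every $b$ exactly when $H^{-1}$ is diagonally dominant.
2. If $H\succ0$ has condition number $\chi$, a rebound multiplies the residual norm by at most $(\chi+1)/(2\sqrt\chi)$. No smaller bound holds in all dimensions.
3. If $H\succeq0$, dividing λ by at least $(1+\sqrt\theta\|A\|)/2$ causes no rebound. For global minimizers and arbitrary $A$, the factor is $\sqrt\theta\|A\|$. Both are sharp.
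4. On instances with $H\succ0$ and $\sqrt\theta\|A\|\le\sigma$, the number $(1+\sigma)/2$ separates polynomial-time from NP-hard approximation of the largest λ satisfying (2).

The bound in item 2 and the first bound in item 3 need their eigenvalue assumptions only on the union of the two supports. They therefore also apply to sparse stationary points when $m<n$.

Sections II to V prove these four items in order, and Section VI concludes.

## II. MONOTONICITY OF THE RESIDUAL

Replacing $(A,b,\epsilon,\lambda)$ by $(\sqrt\theta A,\sqrt\theta b,\sqrt\theta\epsilon,\theta\lambda)$ turns $\theta\varphi_\lambda$ into an objective of the same form with $\theta=1$. It preserves $H$, stationary points, ratios of parameters and ratios of residuals. **The theorems are stated for general θ. The lemmas and all proofs use $\theta=1$.**

Write $t_+=\max\{t,0\}$ and let $\mathbf 1$ be the vector of ones. A point $x$ is stationary for $\varphi_\lambda$ if $u=A^T(b-Ax)$ satisfies

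$$u_i=\operatorname{sgn}(x_i)(\lambda-|x_i|)_+\ \text{ if }x_i\ne0,\qquad |u_i|\le\lambda\ \text{ if }x_i=0.\tag{3}$$

In Sections II to IV, $x$ is stationary for $\varphi_\lambda$ and $y$ is stationary for $\varphi_\mu$, where $\lambda>\mu>0$. Let $T$ be the union of their supports, and set

$$v=A^T(b-Ay),\quad d=y-x,\quad q=Hd,\quad \delta=\lambda-\mu,\quad J=\{i:v_id_i<0\}.$$

Since $b-Ax=(b-Ay)+Ad$, we have $q=(x+u)-(y+v)$ and

$$R(x)-R(y)=2v^Td+\|Ad\|^2.\tag{4}$$

A rebound therefore requires $J\ne\emptyset$.

**Lemma 1:** For every $i$ we have $q_id_i\le\delta|d_i|$. For $i\in J$ we have $q_id_i\le-\delta|d_i|$.

**Proof:** By (3), $x_i+u_i=\operatorname{sgn}(x_i)\max\{|x_i|,\lambda\}$ if $x_i\neq0$, and $|x_i+u_i|\le\lambda$ otherwise. The same holds for $y_i+v_i$ with $\mu$.

For the first claim we may assume $y_i>x_i$, by symmetry. If $y_i>0$, then

$$x_i+u_i\le\max\{x_i,\lambda\}\le\max\{y_i,\mu\}+\delta=y_i+v_i+\delta.$$

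If $y_i\le0$, then $x_i+u_i=\min\{x_i,-\lambda\}\le\min\{y_i,-\mu\}\le y_i+v_i$. In both cases $q_i\le\delta$.

For the second claim we may assume $v_i>0>d_i$. Then $y_i\ge0$ and $y_i+v_i\le\mu$. Also $x_i>y_i\ge0$, so $x_i+u_i\ge\lambda$. Hence $q_i\ge\delta$. ∎

**Theorem 1:** Suppose $H\succ0$ and let $G=H^{-1}$. The function $\lambda\mapsto R(x(\lambda))$ is nondecreasing for every $b$ if and only if

$$G_{ii}\ge\sum_{k\ne i}|G_{ik}|\quad\text{for all }i.\tag{5}$$

**Proof:** Assume (5) and suppose $J\ne\emptyset$. Then $q\ne0$. Let $M=\{i:|q_i|=\|q\|_\infty\}$. Since $d=Gq$, condition (5) gives $q_id_i\ge0$ for $i\in M$, with equality only if $G_{ik}=0$ for all $k\notin M$. Equality for every $i\in M$ would give $q_M^TG_{MM}q_M=0$, which is impossible. So $q_id_i>0$ for some $i\in M$, and Lemma 1 gives $\|q\|_\infty\le\delta$.

For $j\in J$, Lemma 1 gives $|q_j|\ge\delta$ and $q_jd_j<0$. The first inequality puts $j$ in $M$, which contradicts the second. Thus $J=\emptyset$, and (4) gives monotonicity.

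Conversely, suppose (5) fails in row $j$. Choose $z\in\{\pm1\}^n$ with $z_j=1$ and $(Gz)_j<0$. Set $v_j=1/2$ and $v_i=\eta z_i$ for $i\ne j$, where $\eta\in(0,1)$ is so small that $v^TGz<0$. Put $y=z-v$ and choose $b$ with $A^T(b-Ay)=v$. Then $y=x(1)$.

For small $\delta>0$, the point $x=y-\delta Gz$ has signs $z$, satisfies $\|x\|_\infty<1$, and has $u=(1+\delta)z-x$. Hence $x=x(1+\delta)$. By (4),

$$R(x)-R(y)=2\delta v^TGz+O(\delta^2)<0.\qquad∎$$

## III. THE SIZE OF A REBOUND

Splitting $d$ along $J$ reduces the comparison of the two residuals to plane geometry.

**Theorem 2:** Suppose the eigenvalues of $H_{TT}$ lie in $[h_1,h_2]$, where $0<h_1\le h_2$. Then

$$\|Ay-b\|\le\frac{h_1+h_2}{2\sqrt{h_1h_2}}\,\|Ax-b\|.\tag{6}$$

No smaller constant is valid for all $n$, even if all eigenvalues of $H$ lie in $[h_1,h_2]$.

**Proof:** By (4) we may assume $J\ne\emptyset$. Lemma 1 gives $\sum_{i\in J}q_id_i<0<q^Td$, so $d$ does not vanish outside $J$. Write $d=t_1w_1+t_2w_2$, where $t_1,t_2>0$ and the unit vectors $w_1,w_2$ are supported outside $J$ and on $J$, respectively. Put $W=(w_1,w_2)$ and

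$$\hat H=W^THW=\begin{pmatrix}\alpha&-\beta\\-\beta&\kappa\end{pmatrix}.$$

Its eigenvalues $k_1\le k_2$ lie in $[h_1,h_2]$. From $w_2^THd\le0$ we get $\kappa t_2\le\beta t_1$. Thus $\beta>0$ and $k_1<k_2$.

Let $\psi$ be the angle between $Ad$ and $Aw_1$. Their inner product is

$$(1+\alpha)t_1-\beta t_2\ \ge\ t_2(\kappa+k_1k_2)/\beta>0,\tag{7}$$

and the parallelogram they span has area $t_2\sqrt{(1+k_1)(1+k_2)}$. Since $\beta^2=(\kappa-k_1)(k_2-\kappa)$, the arithmetic-geometric mean inequality gives

$$\begin{aligned}(k_2-k_1)(\kappa+k_1k_2)&=k_2(1+k_1)(\kappa-k_1)+k_1(1+k_2)(k_2-\kappa)\\&\ge2\beta\sqrt{k_1k_2(1+k_1)(1+k_2)}.\end{aligned}\tag{8}$$

Dividing the area by the inner product, we obtain $\tan\psi\le(k_2-k_1)/(2\sqrt{k_1k_2})$. Hence

$$\frac1{\cos\psi}\le\frac{k_1+k_2}{2\sqrt{k_1k_2}}\le\frac{h_1+h_2}{2\sqrt{h_1h_2}}.$$

Let $\rho=b-Ay$. Then $\rho^TAw_1=v^Tw_1\ge0$. The vector $Ad$ is a positive multiple of $Aw_1$ plus a vector of length $\|Ad\|\sin\psi$. Therefore

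$$R(x)=\|\rho+Ad\|^2\ge\|\rho\|^2-2\|\rho\|\|Ad\|\sin\psi+\|Ad\|^2\ge\|\rho\|^2\cos^2\psi,$$

which proves (6).

We turn to sharpness. If $h_1=h_2$, take $b\ne0$ and μ so large that $x=y=0$.

Otherwise choose $\hat H$ with eigenvalues $h_1,h_2$, with $\beta>0$, and with equality in (8). The vector $t^0=\hat H^{-1}(1,0)^T$ is positive and gives equality in (7). Put

$$a=(t^0)^T(I+\hat H)t^0/t^0_2>t_2^0.$$

In dimension $N+1$, take $w_1=N^{-1/2}(1,\dots,1,0)^T$, $w_2=(0,\dots,0,-1)^T$, and

$$H=W\hat HW^T+h_1(I-WW^T),\qquad A=(I+H)^{1/2}.$$

Set $\delta=N^{-1/2}$, $t=\hat H^{-1}(1,-\delta)^T$ and $d=Wt$, so that $Hd=\delta\mathbf 1$. Let $v=-aw_2$, $y=\mu\mathbf 1-v$, $x=y-d$ and $b=Ay+A^{-1}v$. Then

$$u=v+d+\delta\mathbf 1=(\mu+\delta)\mathbf 1-x.$$

We have $v\ge0$, and $u>0$ for large $N$. For large μ, both $x$ and $y$ are positive, so (3) holds at $\mu+\delta$ and μ, respectively.

Both residuals lie in the plane spanned by $w_1,w_2$, and $t\to t^0$ as $N\to\infty$. In the limit, $b-Ay$ is orthogonal to $Aw_1$, and $b-Ax$ is orthogonal to $Ad$ by the choice of $a$. The ratio of their norms therefore tends to $1/\cos\psi$, which here is the constant in (6). ∎

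## IV. GRIDS WITHOUT REBOUNDS

### A. STATIONARY POINTS UNDER CONVEXITY

The constant in (6) blows up as $h_1\to0$. The range of λ over which a rebound can last stays bounded.

**Theorem 3:** Suppose $I\preceq\theta A_T^TA_T\preceq\sigma^2I$ with $\sigma>1$. If $\lambda/\mu\ge(1+\sigma)/2$, then $R(y)\le R(x)$. For every ratio in $(1,(1+\sigma)/2)$ the conclusion can fail.

**Proof:** Since $0\preceq H_{TT}\preceq(\sigma^2-1)I$, we have $\|q_T\|^2\le(\sigma^2-1)q^Td$. Consequently

$$\Big\|d_T-\frac{q_T}{\sigma-1}\Big\|^2\le\|d\|^2+\frac{(\sigma+1)-2}{\sigma-1}\,q^Td=\|Ad\|^2.$$

By (4),

$$R(x)-R(y)\ge\sum_{i\in T}\Big[2v_id_i+\Big(d_i-\frac{q_i}{\sigma-1}\Big)^2\Big].$$

The terms with $i\notin J$ are nonnegative. For $i\in J$, Lemma 1 and $\delta\ge(\sigma-1)\mu/2$ give

$$\Big(d_i-\frac{q_i}{\sigma-1}\Big)^2\ge-\frac{4q_id_i}{\sigma-1}\ge2\mu|d_i|\ge2|v_id_i|.$$

This proves the first claim.

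For the second, fix a rational $\sigma_0\in(1,\sigma)$ and define

$$\Gamma_0=\frac{1+\sigma_0}2,\quad \ell=\sigma_0^2-1,\quad p=\frac{\sigma_0+2}{2(\sigma_0+1)},\quad c=1+\ell p,\quad s(\lambda)=\frac{c-\lambda}{\ell}.\tag{9}$$

Then $s(1)=p<1$ and $s(\Gamma_0)=1/2$. Let $pn$ be an integer, write $\bar x=\mathbf 1^Tx/n$, and take for $R$ the function

$$R_0(x)=\|x-c\mathbf 1\|^2+n\ell\bar x^2.$$

Here $A^TA$ has eigenvalues $1$ and $\sigma_0^2$, and $u=(c-\ell\bar x)\mathbf 1-x$. So every $x\in[0,\lambda]^n$ with $\bar x=s(\lambda)$ is stationary for $\varphi_\lambda$.

With $E=p+c^2+(1-c^2)/\ell$, expansion gives

$$\frac{R_0(x)}n-E=\frac{\|x\|^2}n-p+\frac{\lambda^2-1}{\ell}\qquad\text{whenever }\bar x=s(\lambda).\tag{10}$$

Put $k=(\lambda-1)/\ell$. If $\|x\|^2/n$ equals $s(\lambda)^2/p$ or $s(\lambda)^2$, the right side of (10) equals, respectively,

$$\Psi_0(\lambda)=(\ell+1/p)k^2,\qquad \Psi_1(\lambda)=\sigma_0^2k^2+2(1-p)k-p(1-p).\tag{11}$$

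Both increase strictly for $\lambda\ge1$. At $\lambda=\Gamma_0$ we have $\sigma_0k=1-p$ and $2k=2p-1$, so $\Psi_1(\Gamma_0)=0$.

Take $\mu=1$, and let $y$ have $pn$ entries equal to one and the rest zero. For $1<\lambda<\Gamma_0$ and $x=s(\lambda)\mathbf 1$, we get $R_0(x)<nE=R_0(y)$. Finally, $\sigma_0$ may be taken arbitrarily close to σ. ∎

### B. GLOBAL MINIMIZERS FOR ARBITRARY MATRICES

Global minimizers of (1) exist by the Frank–Wolfe theorem [14], because $\varphi_\lambda$ is nonnegative and quadratic on each of finitely many polyhedra covering $\mathbb R^n$.

**Theorem 4:** Let $x$ and $y$ be global minimizers for $\lambda>\mu$, and let $\sqrt\theta\|A\|\le\sigma$ with $\sigma\ge1$. If $\lambda/\mu\ge\sigma$, then $R(y)\le R(x)$. For every ratio in $(1,\sigma)$ the conclusion can fail.

**Proof:** Write $2\varphi_\lambda=R+\lambda^2P_\lambda$, where

$$P_\lambda(z)=\sum_i\big[1-(1-|z_i|/\lambda)_+^2\big].$$

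Then $P_\lambda(z)\le P_\mu(z)\le\|z\|_0$. Let $\tilde u$ agree with $u$ on the support of $x$ and vanish elsewhere. By (3), $\|x\|_0=P_\lambda(x)+\|\tilde u\|^2/\lambda^2$. Comparing $y$ with $x+\tilde u/\sigma^2$ gives

$$R(y)+\mu^2P_\mu(y)\le R(x)-\frac{\|\tilde u\|^2}{\sigma^2}+\mu^2\|x\|_0\le R(x)+\mu^2P_\lambda(x).$$

Together with the optimality of $x$, this yields

$$\lambda^2\big(P_\lambda(x)-P_\mu(y)\big)\le R(y)-R(x)\le\mu^2\big(P_\lambda(x)-P_\mu(y)\big).$$

Since $\lambda>\mu$, the quantity in parentheses is nonpositive. Hence $R(y)\le R(x)$.

For sharpness let $\mu=1<\lambda<\sigma$. Choose $L,h,D$ with

$$\lambda^2<L<\sigma^2,\qquad \lambda^2/L<h^2<1,\qquad \lambda^2-h^2<D<(L-1)h^2.$$

For large $N$, the number $a=\lambda-\sqrt{D(L-1)/(LN)}$ exceeds $1$. In $\mathbb R^N\oplus\mathbb R\oplus\mathbb R^{N-2}$, put

$$b=(\sqrt La\mathbf 1,0,0),\qquad g=(\sqrt La\mathbf 1,h,0).$$

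Take $N$ *long* columns, namely $\sqrt L$ times the unit vectors of the first summand. Take $N-1$ *short* columns $\tau(\tau g+f_j)$, where the $f_j$ lie in the last summand, sum to zero, and any $N-2$ of them are independent. We fix $N$ first and then take $\tau>0$ small. In particular $\|A\|<\sigma$, and the short columns have norm below one.

Consider a global minimizer of $\varphi_t$, where $t\in\{1,\lambda\}$. The objective is strictly concave in a short coefficient on $(0,t)$ and on $(-t,0)$. Each short column in use therefore contributes exactly $t^2$ to the penalty in $2\varphi_t$.

As $\tau\to0$, the span of a proper subset of the short columns tends to a subspace of the last summand. Since $R\le\|b\|^2$, deleting such a nonempty subset raises $R$ by $o(1)$ and saves at least $1$. So a minimizer uses either none or all of the short columns.

*If it uses none,* the problem is separable and strictly convex. At $t=1$ the long coefficients equal $a$, and $2\varphi_1=N$. At $t=\lambda$ they equal $a-(\lambda-a)/(L-1)$, which gives $2\varphi_\lambda=N\lambda^2-D$ and $R=D/(L-1)$.

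*If it uses all,* their combination is $\beta g$ plus a vector of the last summand, for some scalar β. The competitor that fits $g$ by short columns alone has $2\varphi_t\le(N-1)t^2+h^2$. Hence

$$N\min_\xi\{L(\xi-(1-\beta)a)^2+2r_t(\xi)\}\le h^2.$$

This forces $\beta\to1$ as $N\to\infty$, uniformly in τ. Thus $R\ge h^2-o(1)$ and $2\varphi_t\ge(N-1)t^2+h^2-o(1)$.

Since $N-1+h^2<N$, every minimizer at $t=1$ is of the second kind. Since $N\lambda^2-D<(N-1)\lambda^2+h^2$, every minimizer at $t=\lambda$ is of the first kind when $N$ is large. Then $R(y)\ge h^2-o(1)>D/(L-1)=R(x)$. ∎

The grid in [1] has ratio $10^{1/3}\approx2.15$, with $\theta=2.7$. For matrices with orthonormal rows, $\sqrt\theta\|A\|\approx1.64$. By Theorem 4, global minimizers for such matrices have no rebound on that grid.

## V. THE STOPPING RULE AND ITS COMPLEXITY

Fix a rational $\theta>1$ and a number $\sigma>1$. An *instance* is a rational triple $(A,b,\epsilon)$, encoded in binary, such that

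$$H\succ0,\qquad \sqrt\theta\|A\|\le\sigma,\qquad \min_x\|Ax-b\|<\epsilon<\|b\|.$$

Let $\Lambda=\{\lambda>0:\|Ax(\lambda)-b\|\le\epsilon\}$ and $\lambda^*=\sup\Lambda$. Thus $\lambda^*$ is the value at which exact continuation from large λ first meets (2). A *γ-approximation* is a number $\hat\lambda$ with $\hat\lambda\le\lambda^*\le\gamma\hat\lambda$.

### A. STEERING THE PATH

For the loss $R_0$ of Section IV-A, the parameter λ fixes the mean of a stationary point but leaves its spread free. A small perturbation lets a prescribed computation choose the spread.

Keep the notation (9). Let $\phi_j(s,x_1,\dots,x_{j-1})$, $1\le j<n$, be affine functions. Let $B\ge1$ bound the sum of the absolute values of all their coefficients, including constant terms. Define $\xi(s)\in\mathbb R^n$ by

$$\xi_j=\phi_j(s,\xi_1,\dots,\xi_{j-1})_+\quad(j<n),\qquad \xi_n=ns-\sum_{j<n}\xi_j.\tag{12}$$

For $0<\tau<1$, set $\omega=2n(2B)^{n+1}\tau$ and

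$$R(x)=R_0(x)+\sum_{j<n}\tau^j\pi_j(x)^2,\qquad \pi_j(x)=x_j-\phi_j(\bar x,x_1,\dots,x_{j-1}).\tag{13}$$

**Lemma 2:** The loss (13) has $H\succ0$ and $\|A\|^2\le\sigma_0^2+\omega$. Suppose that $n\ell\ge1$, that $\xi=\xi(s(\lambda))$ lies in $[0,1]^n$ with $\xi_n\ge1/4$, and that $\omega<\min\{1/4,\lambda-1\}$. Then

$$\|x(\lambda)-\xi\|_\infty\le\omega,\qquad 0\le R(x(\lambda))-R_0(x(\lambda))\le\omega.$$

**Proof:** Write $s=s(\lambda)$. Up to a constant, $\frac12R(x)-\frac12\|x\|^2+\lambda\mathbf 1^Tx$ equals

$$F(x)=\frac{n\ell}2(\bar x-s)^2+\frac12\sum_{j<n}\tau^j\pi_j(x)^2.$$

The map $x\mapsto(\bar x,\pi_1,\dots,\pi_{n-1})$ is invertible, so $H=\nabla^2F\succ0$. Also $\|\nabla\pi_j\|\le2B$ and $4nB^2\tau\le\omega$, which gives the norm bound.

Let $x$ minimize $F$ subject to $x_1,\dots,x_{n-1}\ge0$, and put $Z=\max_j|\pi_j(x)|$. Use the coordinates $(\bar x,x_1,\dots,x_{n-1})$, indexed from $0$. The optimality conditions are

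$$n\ell(\bar x-s)=\zeta_0,\qquad x_j=(\phi_j+\zeta_j)_+,\qquad\text{where }\ \zeta_j=\sum_{k>j}\tau^{k-j}\pi_k\,\partial_j\phi_k.$$

Here $|\zeta_j|\le\tau BZ$.

Let $D_j$ be the largest of $|\bar x-s|$ and $|x_i-\xi_i|$, $i\le j$. Then $D_0\le\tau BZ$ and $D_j\le BD_{j-1}+\tau BZ$, so $D_{n-1}\le(2B)^n\tau Z$. Since $|\pi_j(\xi)|\le B$,

$$Z\le B+2BD_{n-1}\le B+Z/2.$$

Hence $Z\le2B$ and $\|x-\xi\|_\infty\le2nD_{n-1}\le\omega$. Moreover $R(x)-R_0(x)\le4nB^2\tau\le\omega$.

It remains to show that $x=x(\lambda)$. We have $0\le x_i<\lambda$ for all $i$, and $x_n>0$. In the original coordinates, $u=\lambda\mathbf 1-x-\nabla F(x)$. If $x_i>0$, then $\partial_iF=0$. If $x_i=0$, then $0\le\partial_iF=\tau^i(\pi_i-\zeta_i)\le4B^2\tau<1$. So (3) holds. ∎

### B. THE APPROXIMATION THRESHOLD

**Theorem 5:** Let $\Gamma=(1+\sigma)/2$. The following hold for the instances defined above.

1. For every fixed $\gamma>\Gamma$, a γ-approximation that belongs to Λ can be computed in polynomial time.
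2. For every fixed $\gamma\in[1,\Gamma)$, computing a γ-approximation is NP-hard.
3. There are instances with arbitrarily large $n$ for which Λ has at least $2^{c_0n}$ connected components, where $c_0>0$ depends only on σ.

**Proof:** *Statement 1.* The normalization keeps $A^TA$, $A^Tb$, $\|b\|^2$ and $\epsilon^2$ rational. We have

$$r_\lambda(t)+\tfrac12t^2=\lambda|t|+\tfrac12(|t|-\lambda)_+^2.$$

Since $H\succ0$, problem (1) is a convex quadratic program after auxiliary variables are added. Such programs with rational data can be solved exactly in polynomial time [15].

Every $\lambda\ge\|A^Tb\|_\infty$ has $x(\lambda)=0$ and lies outside Λ. On the other hand,

$$R(x(\lambda))=\min R+u^T(A^TA)^{-1}u\le\min R+n\lambda^2.$$

So we can find $\lambda_-<\lambda_+$ of polynomial size with $\lambda_-\in\Lambda$ and $\lambda_+\notin\Lambda$. Bisect, preserving these two properties, until $\lambda_+/\lambda_-$ is at most a fixed rational in $(1,\gamma/\Gamma]$. This takes polynomially many steps. By Theorem 3, no $\lambda\ge\Gamma\lambda_+$ lies in Λ. Hence $\lambda_-\le\lambda^*\le\gamma\lambda_-$.

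*Statement 2.* We reduce from satisfiability, in four steps.

**Step 1: constants.** Use (9) with a rational $\sigma_0\in(2\gamma-1,\sigma)$, so that $\Gamma_0>\gamma$. Choose rationals

$$1<\lambda_1<\lambda_2<\lambda_3<\Gamma_0<\lambda_4=\Gamma_0+\ell/4$$

with $\gamma\lambda_1<\lambda_2$ and $\Gamma_0\lambda_1<\lambda_4$. On $[\lambda_1,\lambda_4]$ we have $1/4\le s(\lambda)<p$. By (11), there is a rational $\eta>0$ with $\Psi_0(\lambda_1)\ge4\eta$ and $\Psi_1(\lambda_3)\le-4\eta$. None of these constants depends on the formula.

**Step 2: encoding the formula.** Take a formula in conjunctive normal form with variables $X_1,\dots,X_\nu$. Let $z_1$ be the affine function of $s$ that sends $s(\lambda_2)$ to $-1$ and $s(\lambda_3)$ to $1$. Define

$$z_j^\pm=(\pm z_j)_+,\qquad z_{j+1}=4(z_j^++z_j^-)-3.$$

Give the literal $X_j$ the value $z_j^+$ and its negation the value $z_j^-$. For a clause $C$, let $V_C$ be the sum of the values of its literals, and put

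$$g_C=(1-2V_C)_+,\qquad w=\Big(1-\sum_Cg_C\Big)_+\in[0,1].$$

Suppose the formula is unsatisfiable. The assignment that makes $X_j$ true exactly when $z_j>0$ falsifies some clause $C$, and then $V_C=0$. So $w=0$ for every $s$.

The map $z\mapsto4|z|-3$ sends both $[1/2,1]$ and $[-1,-1/2]$ onto $[-1,1]$. Hence every sign pattern of $(z_1,\dots,z_\nu)$ occurs, with all $|z_j|\ge1/2$, at some $\lambda\in[\lambda_2,\lambda_3]$. If the pattern satisfies the formula, then $w=1$ there.

**Step 3: building the instance.** Let $K$ be the number of quantities $z_j^\pm,g_C,w$. They are $O(4^\nu)$ for $s\in[1/4,p]$. Divide them by a common integer with $O(\nu)$ bits so that they lie in $[0,1/4]$, and call the results $\xi_1,\dots,\xi_K$.

Choose $n=O(K)$ such that $pn$ is an integer, $n\ell\ge1$, $(1-p)n\ge K$ and $2K/n\le\eta$. Set

$$\xi_j=(s+w-1)_+\qquad\text{for }K<j\le(1-p)n,$$

and give the last $pn$ coordinates the common value

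$$\alpha=\frac1{pn}\Big(ns-\sum_{j\le(1-p)n}\xi_j\Big).$$

The first $(1-p)n$ coordinates lie in $[0,s]$, so $1/4\le s\le\alpha\le s/p\le1$. Thus ξ has the form (12) and meets the conditions of Lemma 2.

If $w=0$, then $\alpha\ge s/p-K/(pn)$. If $w=1$, then $\alpha\le s+K/(pn)$. Consequently

$$\frac{\|\xi\|^2}n\ge\frac{s^2}p-\eta\ \text{ if }w=0,\qquad \frac{\|\xi\|^2}n\le s^2+\eta\ \text{ if }w=1.\tag{14}$$

The function $R_0/n$ is Lipschitz on $[-1,2]^n$ in the maximum norm, with a constant independent of $n$. By Lemma 2, once ω is below a suitable constant we have $\omega\le\eta$, $\|A\|\le\sigma$, $\lambda_1(1+\|A\|)/2\le\lambda_4$, and

$$|R(x(\lambda))-R_0(\xi(s(\lambda)))|\le\eta n\qquad\text{on }[\lambda_1,\lambda_4].$$

A rational τ with polynomially many bits achieves this. Choose ε with $|\epsilon^2/n-E|\le\eta$ and with $\epsilon/\sqrt\theta$ rational. Then (10), (11) and (14) give

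$$\lambda\in[\lambda_1,\lambda_4],\ w=0\ \Rightarrow\ \lambda\notin\Lambda;\qquad \lambda\in[\lambda_2,\lambda_3],\ w=1\ \Rightarrow\ \lambda\in\Lambda.\tag{15}$$

The conditions on ε hold, because

$$R(s(\lambda_3)\mathbf 1)\le n(E-4\eta)+\omega<\epsilon^2,\qquad R(0)\ge n(E+\Psi_0(c))>\epsilon^2.$$

To undo the normalization, note that $R/\theta$ is a sum of squares of rational affine functions with positive rational weights. A weight $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of the integer $aa'$. This produces rational $A$ and $b$ in polynomial time.

**Step 4: the gap.** If the formula is satisfiable, (15) gives $\lambda^*\ge\lambda_2>\gamma\lambda_1$. If it is unsatisfiable, (15) excludes $[\lambda_1,\lambda_4]$ from Λ. Theorem 3 with $\mu=\lambda_1$ then excludes every $\lambda\ge\lambda_4$, so $\lambda^*\le\lambda_1$. A γ-approximation therefore exceeds $\lambda_1$ exactly when the formula is satisfiable.

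*Statement 3.* Apply the construction with $\gamma=1$ to the clauses $X_j\vee\neg X_j$, $1\le j\le\nu$. Then $n=O(\nu)$. Each of the $2^\nu$ sign patterns gives a point of $\Lambda\cap[\lambda_2,\lambda_3]$. Between two such points some $z_j$ vanishes, and there $w=0$. By (15), these points lie in distinct components of Λ. ∎

## VI. CONCLUSION

When the MCP problem is strongly convex, the matrix $\theta A^TA-I$ governs the behavior of the residual along the path. Its inverse decides whether rebounds occur, its condition number bounds their size, and its largest eigenvalue bounds their duration. The parameters meeting the stopping rule can form exponentially many intervals. Unless P = NP, plain bisection approaches the best approximation factor available in polynomial time for the largest of them.

The extremal matrices used here do not have unit columns, and the hard instances are very close to losing strong convexity. We have not determined the best constants for unit columns and fixed θ.
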